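# Zero-Order Convex Optimization without a Noise Floor: Minimax Rates under Generalized Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study convex $(L_0,L_1)$-smooth minimization from function values corrupted by adversarial noise of size $\Delta$ and random noise of variance $\sigma^2$. Known guarantees for this class need $\Delta$ to be below the target accuracy, and decay no faster than $T^{-1/2}$ in the number $T$ of oracle calls. We show that both restrictions disappear when $L_0=0$. In every dimension $d\ge2$ and for large $T$, the minimax error relative to the best point within distance $R\gtrsim1/L_1$ of the start is
$$L_1R\left(\frac{\Delta}{T}+\frac{\sigma}{T^{3/2}}\right),$$
up to a factor $\log T$ and a factor polynomial in $d$. Thus any accuracy is reachable, with polynomially many calls, under adversarial noise of any size. We determine the error to the same precision for every $L_0\ge0$, batch size and search radius. Linear convergence in $T$ is impossible on the whole class, but we obtain it, with constant noise and no batching, when sublevel sets widen polynomially.

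## 1 Introduction

When derivatives are unavailable and evaluations are inexact, one faces the problem
$$\min_{x\in\mathbb R^d}\ \big\{f(x):=\mathbb E_\xi[f(x,\xi)]\big\},\tag{1}$$
where $f$ is convex and is observed only through the zero-order oracle
$$\tilde f(x,\xi)=f(x,\xi)+\delta(x),\qquad|\delta(x)|\le\Delta.\tag{2}$$
Methods for (1) are compared by three criteria: the number of iterations $N$, the number of oracle calls $T$, and the largest $\Delta$ at which accuracy $\varepsilon$ is still reachable.

Lobanov and Gasnikov [1] studied this problem under $(L_0,L_1)$-smoothness. They singled out the regime $L_0=0$, which contains the exponential and logistic functions. There they state a linear rate in $N$ for a normalized zero-order method, at the price of batches of size $\varepsilon^{-3}$ and a noise level $\Delta\lesssim\varepsilon^3$. They leave the joint analysis of the three criteria open. Two obstacles appear to limit any answer.

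**Noise floor.** An adversary can hide variations of $f$ smaller than $\Delta$. For the standard convex classes, the admissible noise level is therefore at most of order $\varepsilon$ [15–17].

**Statistical barrier.** Random noise hides variations smaller than $\sigma/\sqrt T$. This gives a $T^{-1/2}$ lower bound even for smooth strongly convex functions [13].

This leads to the question addressed here:

> *Does generalized smoothness only save iterations, or does it change what can be learned from noisy values?*

It changes what can be learned. When $L_0=0$, every nonempty sublevel set contains arbitrarily large balls. Such a ball can be located with coarse measurements. Pulling its center toward the starting point then divides the error by the ratio of its radius to $R$.

### 1.1 Main Contributions

- For $L_0=0$ we give a method with error $\mathrm{poly}(d)\,L_1R\,(\Delta/T+\sigma/T^{3/2})$. The maximum admissible noise level of this class is therefore infinite. No bound on gradients or on the initial gap is used (Theorem 3.4).
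- We prove a lower bound for all randomized methods (Theorem 4.1). The two bounds cover every $L_0\ge0$ and describe the joint trade-off between $N$, $T$ and $\Delta$. In fixed dimension they match up to $\log T$, and up to constants when the batch size is at least a fixed power of $N$.
- We prove linear convergence in the number of oracle calls when sublevel sets widen polynomially (Theorem 5.1).
- In the two-point stochastic model of [1], the noise grows with distance. We show that there is still no floor, and that the minimax error has order $\Delta L_1R/\log T$ (Theorem 5.2).

**Table 1.** The case $L_0=0$ as $\varepsilon\to0$, with the dimension and all parameters not shown held fixed.

| Method | Feedback | Oracle calls | Noise level $\Delta$ | Reference |
|---|---|---|---|---|
| ZO-ClipSGD | two-point | $O(\varepsilon^{-2})$ | $O(\varepsilon^2)$ | [1] |
| ZO-NSGD | two-point | $\tilde O(\varepsilon^{-3})$ | $O(\varepsilon^3)$ | [1] |
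| General convex method | one-point | $\tilde O(\varepsilon^{-2})$ | $\tilde O(\varepsilon)$ | [18] |
| ZO-Shrink | one-point | $\tilde\Theta\big(\Delta/\varepsilon+(\sigma/\varepsilon)^{2/3}\big)$ | **any** | Theorems 3.4, 4.1 |
| ZO-Shrink | two-point | $\exp\Theta(\Delta/\varepsilon)$ | **any** $\Delta>0$ | Theorem 5.2 |

### 1.2 Formal Setting and Assumptions

**Notations.** The norm is Euclidean, $\mathbb B$ is the closed unit ball, and $\log$ is the natural logarithm. Throughout, $d\ge2$ and the starting point is $0$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide logarithmic factors.

**Assumptions on objective function.** We use the definition of [1–3], with $L_0\ge0$ and $L_1>0$.

**Assumption 1.1.** The function $f:\mathbb R^d\to\mathbb R$ is convex and differentiable, and
$$\|\nabla f(y)-\nabla f(x)\|\le(L_0+L_1\|\nabla f(x)\|)\,\|y-x\|\qquad\text{whenever }\|y-x\|\le1/L_1.$$

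**Remark 1.2 (The accuracy criterion).** A nonconstant function with $L_0=0$ has no minimizer. As in [1, Appendix F], we compare with a reference point, and we take the best one within distance $R$:
$$f_R:=\min_{\|s\|\le R}f(s).$$
The error of an output $\hat x$ is $f(\hat x)-f_R$. If $R\mathbb B$ contains a minimizer, this is the usual error. Problem (1) is unconstrained, so $\hat x$ need not lie in $R\mathbb B$.

**Assumptions on oracle.** A method runs for $N$ iterations. Each iteration makes at most $B$ calls, at points chosen from earlier answers and internal randomness. We put $T=NB$. Queries and output lie in $D\mathbb B$, where the *search radius* is $D\in[2R,\infty]$. The unconstrained problem has $D=\infty$. All parameters are known to the method.

**Assumption 1.3.** Each call to (2) uses a fresh sample $\xi$, and $\operatorname{Var}f(x,\xi)\le\sigma^2$ for $x\in D\mathbb B$.

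The *minimax error* $\mathcal E$ is the infimum of those $\varepsilon$ for which some method has error at most $\varepsilon$ with probability at least $9/10$, for every admissible function and oracle. The bounds are expressed through
$$\nu:=\Delta+\frac\sigma{\sqrt T}>0,\qquad\Lambda(k):=\min\Big\{k,\ \log\big(1+L_1\sqrt{\nu/L_0}\big),\ \log(1+L_1D)\Big\}.\tag{3}$$
When $L_0=0$ and $D=\infty$, this is simply $\Lambda(k)=k$.

### 1.3 Paper Organization

Section 2 reviews earlier work. Section 3 presents the method and Section 4 the lower bound. Section 5 treats linear convergence and two-point feedback. Section 6 discusses limitations, and Section 7 concludes. All proofs are in the Appendix.

## 2 Related Works

**Algorithms under $(L_0,L_1)$-smoothness.** The condition comes from [2, 3]. Convex deterministic rates were obtained in [4–7], and stochastic rates in [1, 8]. When a minimizer exists, the first-order complexity is now known to be $\sqrt{L_0R^2/\varepsilon}+L_1R+\sigma^2R^2/\varepsilon^2$, where $\sigma$ measures light-tailed gradient noise [9, 10]. The zero-order results of [1] are derived by treating finite differences as biased gradients. A gradient bias $\zeta$ causes an error of order $\zeta R$ even for $L_0=0$ (Appendix F). *The rates proved here have no first-order counterpart.*

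**Zero-order algorithms.** Cutting planes can be built from function values by the pyramid construction of Nemirovski and Yudin [11]. Agarwal et al. [12] adapted it to random noise. Simulated annealing tolerates $\Delta\approx\varepsilon/d$ [14]. For Lipschitz functions, the threshold for polynomially many calls is $\max\{\varepsilon^2/\sqrt d,\varepsilon/d\}$ up to logarithms [15]. Smooth and highly smooth classes also have thresholds below $\varepsilon$ [16, 17], and the bounds of [17] allow queries anywhere in $\mathbb R^d$. Under random noise, the complexity on a convex body lies between $d^{2.5}\varepsilon^{-2}$ and $d^{2.71}\varepsilon^{-2}$ for small $\varepsilon$, up to logarithms [18]. For strongly convex quadratics on a bounded domain, the minimax error has order $1/T$ [13]. *For $L_0=0$ we find no threshold, and the error is of order $T^{-3/2}$.*

**Borrowed techniques.** Our cut is a version of the pyramid construction [11, 12], combined with the shallow-cut ellipsoid method [19]. Learning the geometry at coarse accuracy and refining later also occurs in [12, 18]. Our lower bound uses the nested intervals of [11]. It shares the idea of a hidden tube with a construction of Rajaraman and Han described in [18]. *The new ingredients are the combination of Lemmas 3.1 and 3.2, and a family of hard functions with $L_0=0$.*

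## 3 Zero-Order Ellipsoid Method with Shrinking

### 3.1 Large Balls in Sublevel Sets

The method rests on two geometric facts. The first is the only place where generalized smoothness is used.

**Lemma 3.1.** *Let $f$ satisfy Assumption 1.1. Let $s\in\mathbb R^d$, $G>0$ and $\rho=L_1^{-1}\log(1+L_1G)$. Then there is a point $y$ with $\|y-s\|\le G$ such that*
$$f\le f(s)+\tfrac12L_0G^2\quad\text{on }y+\rho\mathbb B.$$

The second converts width into accuracy.

**Lemma 3.2.** *Let $f$ be convex, and let $f\le f_R+H$ on $c+W\mathbb B$. Put $\theta=R/(R+W)$. Then $f(\theta c)\le f_R+\theta H$.*

For $L_0=0$, a ball of radius $\rho$ thus lies within distance $e^{L_1\rho}/L_1$. A cutting-plane method pays only for the logarithm of this distance, so $T$ calls buy a radius of order $T/L_1$. Noise limits $H$ to the order of $\nu$, and Lemma 3.2 then gives error $\nu L_1R/T$.

This plan needs two properties. The cost of a cut must not depend on the range of $f$, which can be doubly exponential in $L_1\rho$. Also, the cost of distance and the cost of precision must add rather than multiply.

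### 3.2 ZO-Cut Procedure

An *estimate* of $f(x)$ is an average of oracle answers at $x$. It is *$\tau$-accurate* if it lies within $\tau$ of $f(x)$. Put
$$\eta=\frac1{4d},\qquad\beta=2\eta,\qquad h=\frac\eta{\sqrt d},\qquad\Gamma=70d^{7/2},\qquad Q=\lceil66d^4\log(4d)\rceil.$$

> **Algorithm 1: ZO-Cut**
>
> **Input:** an ellipsoid $E=c+A\mathbb B$ and a tolerance $\tau>0$. Write $F(z)=f(c+Az)$.
>
> 1. Estimate $F$ at the $2d$ points $\pm\eta e_i$. Let $m$ be the largest estimate, and $z$ the first point that gave it.
> 2. While $\|z\|\ge h/2$: choose by a fixed rule an orthonormal basis $v_1,\dots,v_{d-1}$ of $z^\perp$. Estimate $F$ at the points $(1-h^2)z\pm h\|z\|v_i$ in turn. The first whose estimate is at least $m$ becomes the new $z$. If there is none, leave the loop.
> 3. Set $a=z/\|z\|$.
>
> **Return:** $u=m+\tau$ and $E^+=c+A\{v:\ \|v\|^2+\beta(\langle a,v\rangle+1)(\langle a,v\rangle-\beta)\le1\}$.
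>
> **Boundary rule:** if the next point $p$ to be sent to the oracle has $\|p\|>D$, return at once with $a=A^\top p/\|A^\top p\|$. If step 1 is unfinished, take $m=+\infty$.

Call $E^\circ=c+hA\mathbb B$ the *core* of $E$.

**Lemma 3.3.** *ZO-Cut uses at most $Q$ estimates, and $\operatorname{vol}E^+\le e^{-1/(16d)}\operatorname{vol}E$. If $f$ is convex and differentiable and all estimates are $\tau$-accurate, then:*

*(a) if $u<\infty$, then $E^\circ\subset D\mathbb B$ and $f\le u$ on $E^\circ$;*

*(b) every $x\in E\cap D\mathbb B$ with $f(x)\le u-\Gamma\tau$ belongs to $E^+$.*

### 3.3 ZO-Shrink Method

The method begins with one long stage of cheap estimates. It continues with short stages of increasing precision.

> **Algorithm 2: ZO-Shrink**
>
> **Input:** radii $R$ and $\rho\le D_0\le D$, tolerances $\tau_J,\dots,\tau_0$, and stage lengths $K_J,\dots,K_0$.
>
> Set $E=D_0\mathbb B$. **For** $j=J,J-1,\dots,0$:
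>
> 1. Set $E_0=E$.
> 2. For $k=0,\dots,K_j-1$: if $E_k$ has a semi-axis shorter than $\rho$, go to step 3. Otherwise compute $(u_k,E_{k+1})=\text{ZO-Cut}(E_k,\tau_j)$ and record $(E_k,u_k)$.
> 3. Among the records of this stage, let $E$ be the first $E_k$ with $u_k\le\min_iu_i+2\Gamma\tau_j$.
>
> Over all stages, take the record with the smallest $u$, and let $c$ be its center (or $0$ if all $u$ are infinite).
>
> **Return:** $\hat x=\dfrac R{R+h\rho}\,c$.

**Theorem 3.4.** *Let Assumptions 1.1 and 1.3 hold, and let $N\ge C_0d^7\log(2T+L_1R+L_0R^2/\nu)$ for a sufficiently large absolute constant $C_0$. With the parameters of Appendix C, ZO-Shrink uses at most $N$ iterations of $B$ calls. With probability at least $9/10$,*
$$f(\hat x)-f_R\le C_d\,\nu\,\min\left\{1,\ \frac{L_1R}{\Lambda\big(N\log(2B)\big)}\right\},\qquad C_d=O(d^{17}\log^3d).$$
*If $\sigma=0$, the bound holds with probability one and with $C_d=O(d^{11}\log d)$.*

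For $L_0=0$, $D=\infty$ and $B=1$, the theorem gives
$$f(\hat x)-f_R\le2C_d\,L_1R\left(\frac\Delta T+\frac\sigma{T^{3/2}}\right).\tag{4}$$
There is no condition on $\Delta$. With $R=\sqrt T$, the bound on $f(\hat x)$ tends to $\inf f$ at any fixed noise level. The proof also allows the adversary to choose $\delta$ anew at every call.

## 4 Lower Bound

Each of the three terms in $\Lambda$ is necessary.

**Theorem 4.1.** *There is an absolute constant $c_0>0$ such that, for all $L_1R\ge400$, $L_0\ge0$, $D\in[2R,\infty]$ and $N,B\ge1$,*
$$\mathcal E\ge c_0\,\nu\,\min\left\{1,\ \frac{L_1R}{\Lambda\big(N\log(2T)\big)}\right\}.$$
*The bound already holds for nonnegative functions of two variables, additive Gaussian noise, and a fixed function $\delta$.*

The main hard function is a valley whose width grows like the logarithm of the distance travelled. Its floor tilts left or right, and the noise hides the tilt. A point is good for both tilts only if it lies far along the valley. The direction of the valley is a random number, and each iteration reveals only one of its digits.

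In these examples $f_R-\inf f$ is smaller than the error that the method makes. So the difficulty does not come from using $f_R$ as the reference value.

Theorems 3.4 and 4.1 determine the joint behavior of the three criteria. Fix $d$, and take $L_0=0$, $D=\infty$ and $N\ge L_1R$. Under the hypotheses of both theorems,
$$\mathcal E=\tilde\Theta\left(\frac{L_1R}N\Big(\Delta+\frac\sigma{\sqrt T}\Big)\right).$$
As $\varepsilon\to0$, the oracle complexity is therefore $\tilde\Theta\big(L_1R\Delta/\varepsilon+(L_1R\sigma/\varepsilon)^{2/3}\big)$.

The lower bound also gives the price of a linear rate in $N$. A method with $N=O(L_1R\log\frac1\varepsilon)$ and polynomial batches needs $\Delta=\tilde O(\varepsilon)$ and $T=\tilde\Omega(\sigma^2/\varepsilon^2)$. Both obstacles from the introduction apply to such methods, and both can be avoided by using more iterations.

For $L_0>0$ the floor returns. In fixed dimension, with $D=\infty$ and $N\to\infty$, its order is exactly
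$$\Delta\min\Big\{1,\ L_1R\big/\log\big(1+L_1\sqrt{\Delta/L_0}\big)\Big\}.$$

## 5 Linear Convergence and Two-Point Feedback

### 5.1 Linear Convergence in Oracle Calls

Theorem 4.1 excludes a linear rate in $T$ on the whole class. The obstruction is that the valley widens only logarithmically.

**Theorem 5.1.** *Let $f$ be convex and differentiable, and let Assumption 1.3 hold with $D=\infty$. Suppose that, for known $b\ge2$ and $p\ge1$ and for every $\rho\ge R$, the set*
$$\{x:\ f(x)\le f_R,\ \|x\|\le bR(\rho/R)^p\}$$
*contains a ball of radius $\rho$. Let $T\ge34d^2Q\log b$. Then one stage of ZO-Shrink with $B=1$ uses at most $T$ calls and, with probability at least $9/10$,*
$$f(\hat x)-f_R\le1120\,d^5\big(\Delta+\sigma\sqrt{10T}\big)\exp\Big(-\frac T{34p\,d^2Q}\Big).$$

Every semialgebraic function satisfying Assumption 1.1 with $L_0=0$ meets the hypothesis for some $b,p$. Indeed, the smallest enclosing radius is finite by Lemma 3.1. It is a nondecreasing semialgebraic function of $\rho$, so it grows at most polynomially.

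Separable logistic regression, $f(x)=\frac1n\sum_i\log(1+e^{-\langle a_i,x\rangle})$, is another example. Let $v$ be a unit vector with $\langle a_i,v\rangle\ge\gamma\|a_i\|$ for all $i$, where $\gamma>0$. Then $f\le f(s)$ on $s+(\rho/\gamma)v+\rho\mathbb B$, so $p=1$ and $b=2+1/\gamma$. The noise here is that of Assumption 1.3, not subsampling noise.

### 5.2 Two-Point Feedback

In [1], Assumption 1.3 is replaced by the following model. Each sample $\xi$ can be evaluated at two points, the functions $f(\cdot,\xi)$ are continuously differentiable, and $\mathbb E\|\nabla f(x,\xi)\|^2\le\tilde\sigma^2$ for all $x$. Comparing distant points is now expensive. Let $\mathcal E_2$ be the minimax error in this model with $T$ samples and no restriction on the search radius.

**Theorem 5.2.** *Let $d\ge3$, $L_0=0$, $L_1R\ge400$ and $\Delta,\tilde\sigma>0$. There is an absolute constant $c_1>0$ such that, for all sufficiently large $T$,*
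$$c_1\frac{\Delta L_1R}{\log T}\le\mathcal E_2\le8C_d\frac{\Delta L_1R}{\log T}.$$

So this model has no maximum admissible noise level either. However, reaching an accuracy far below $\Delta$ takes exponentially many samples.

## 6 Discussion and Future Works

These results concern oracle complexity. ZO-Shrink is not proposed as a practical method, and we report no experiments.

The method visits and may return exponentially distant points. This is unavoidable. By Theorem 4.1, an error $\varepsilon<c_0\Delta$ requires $\log(1+L_1D)\ge c_0L_1R\Delta/\varepsilon$. For the same reason, (4) is consistent with the known lower bounds on bounded domains.

Two gaps remain. The power of $d$ is large, and we have not tried to optimize it. The optimal power is unknown even for general convex functions [18]. Also, for $B=1$ the two bounds differ by a factor $\log T$.

It would be useful to know whether a method with local steps can attain (4). Another open direction is adaptation to unknown $L_1$, $\Delta$ and $\sigma$.

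## 7 Conclusion

We determined the minimax error of noisy zero-order convex optimization under $(L_0,L_1)$-smoothness, up to one logarithm and a polynomial in the dimension. For $L_0=0$, the classical error $\Delta+\sigma/\sqrt T$ is multiplied by $L_1R/N$. Adversarial noise then leaves no floor, and random noise gives the rate $T^{-3/2}$.

---

# APPENDIX

## A Auxiliary Results

### A.1 Standard facts about generalized smoothness

Write $\mathcal L(x)=L_0+L_1\|\nabla f(x)\|$. Assumption 1.1 gives $\mathcal L(z)\le(1+L_1\|z-y\|)\mathcal L(y)$ for $\|z-y\|\le1/L_1$. Splitting a segment into short pieces, we get
$$\mathcal L(z)\le e^{L_1\|z-y\|}\mathcal L(y)\qquad\text{for all }y,z.\tag{5}$$

Conversely, a convex $C^2$ function satisfies Assumption 1.1 if
$$\|\nabla^2f\|\le\tfrac12\mathcal L\quad\text{everywhere}.\tag{6}$$
Indeed, Grönwall's inequality gives $\mathcal L\le e^{1/2}\mathcal L(x)$ within distance $1/L_1$ of $x$, and $e^{1/2}/2<1$.

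### A.2 Proof of Lemma 3.1

Let $y$ minimize $f$ on $s+G\mathbb B$, and put $g=\nabla f(y)$. Then $\langle g,z-y\rangle\ge0$ for all $z$ in this ball. Minimizing over $z$ gives $\langle g,s-y\rangle\ge G\|g\|$. By convexity,
$$f(y)+G\|g\|\le f(s).$$

By (5), at distance $t$ from $y$ the gradient has norm at most $e^{L_1t}\|g\|+\frac{L_0}{L_1}(e^{L_1t}-1)$. Integrate over $t\in[0,\rho]$ and use $e^{L_1\rho}=1+L_1G$. For $\|z-y\|\le\rho$ this yields
$$f(z)\le f(y)+G\|g\|+\frac{L_0}{L_1^2}\big(L_1G-\log(1+L_1G)\big)\le f(s)+\tfrac12L_0G^2.\qquad\square$$

### A.3 Proof of Lemma 3.2

Let $s\in R\mathbb B$ attain $f_R$. Since $1-\theta=\theta W/R$, we have
$$\theta c=(1-\theta)s+\theta\Big(c-\frac WRs\Big).$$
The point in parentheses lies in $c+W\mathbb B$. By convexity, $f(\theta c)\le(1-\theta)f_R+\theta(f_R+H)$. $\square$

## B ZO-Cut Procedure (Proof of Lemma 3.3)

**Number of estimates.** Initially $\|z\|^2=dh^2$. Each move multiplies $\|z\|^2$ by $1-h^2+h^4\le e^{-h^2/2}$. So the loop is entered at most $1+2h^{-2}\log(4d)=1+32d^3\log(4d)$ times, and at most $Q$ estimates are used. All points at which $F$ is to be estimated have norm at most $\eta$.

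**Volume.** Write $v=ta+v_\perp$ with $v_\perp\perp a$. After completing the square, the inequality defining $E^+$ becomes
$$\|v_\perp\|^2+(1+\beta)(t-t_0)^2\le1+\beta^2+\frac{\beta^2(1-\beta)^2}{4(1+\beta)}$$
for some $t_0$. The right side is at most $1+\frac54\beta^2$. Since $d\beta=\frac12$ and $\beta\le\frac14$,
$$2\log\frac{\operatorname{vol}E^+}{\operatorname{vol}E}\le\frac54d\beta^2-\beta+\frac{\beta^2}2\le-\frac\beta4=-\frac1{8d}.$$

**Part (a).** We have $F\le u$ at the points $\pm\eta e_i$, and their images lie in $D\mathbb B$. Their convex hull contains $h\mathbb B$.

**Part (b).** If $v\in\mathbb B$ and $\langle a,v\rangle\le\beta$, then $c+Av\in E^+$. We consider the three ways in which the procedure can stop.

*First case: the boundary rule.* Let $p=c+Az'$ with $\|p\|>D$. If $x=c+Av\in D\mathbb B$, then $\langle p,x-p\rangle<0$. Hence $\langle a,v\rangle<\langle a,z'\rangle\le\eta$, as required.

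In the other two cases put $g=\nabla F(z)$. The estimate at $z$ is at least $m$, so $F(z)\ge u-2\tau$. By convexity,
$$\langle g,z'-z\rangle\le2\tau\qquad\text{whenever }F(z')\le u.\tag{7}$$
It suffices to show that $F(v)>u-\Gamma\tau$ for all $v\in\mathbb B$ with $\langle a,v\rangle>\beta$.

*Second case: $\|z\|<h/2$.* Here $F\le u$ on $z+\frac h2\mathbb B$, so (7) gives $\|g\|\le4\tau/h$. Therefore $F(v)\ge u-2\tau-8\tau/h>u-\Gamma\tau$.

*Third case: $\|z\|\ge h/2$ and all estimates of the last pass are below $m$.* Put $g_a=\langle g,a\rangle$. Apply (7) at the origin and at the points of the last pass:
$$g_a\ge-\frac{4\tau}h,\qquad|\langle g,v_i\rangle|\le hg_a+\frac{4\tau}{h^2}.$$
Since $\sum_i|\langle v,v_i\rangle|\le\sqrt d$ and $h\sqrt d=\eta$,
$$\langle g,v-z\rangle\ge g_a\big(\langle a,v\rangle-\|z\|-\eta\big)-\frac{4\sqrt d\,\tau}{h^2}.$$
The factor multiplying $g_a$ lies in $[0,1]$. Hence
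$$F(v)\ge u-\tau\big(2+16d^{3/2}+64d^{7/2}\big)>u-\Gamma\tau.\qquad\square$$

## C ZO-Shrink Method (Proof of Theorem 3.4)

### C.1 Analysis with accurate estimates

Put $K=\lfloor16d^2\log(16/h)\rfloor+1$.

**Lemma C.1.** *Let $f$ be convex and differentiable, with $f\le\ell$ on a ball $S\subset D_0\mathbb B$ of radius $\rho$. Suppose that $K_J>16d^2\log(D_0/\rho)$, and that $K_j=K$ and $\tau_{j+1}\le4\tau_j$ for $j<J$. If all estimates of each stage $j$ are $\tau_j$-accurate, then*
$$f(\hat x)-f_R\le\frac R{R+h\rho}\,(\ell-f_R+4\Gamma\tau_0).$$

*Proof.* The core of each recorded ellipsoid contains the concentric ball of radius $h\rho$. By Lemmas 3.2 and 3.3(a), it suffices to find a record with $u\le\ell+4\Gamma\tau_0$. We may therefore assume that all recorded values exceed $\ell$.

We claim that at the start of stage $j$ there is a set $P\subset D\mathbb B$ with
$$S\cup P\subset E_0,\qquad f\le\ell+\Gamma\tau_j\ \text{ on }P,\qquad\operatorname{vol}P>e^{-K_j/(16d)}\operatorname{vol}E_0.\tag{8}$$
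For $j=J$ take $P=S$.

Assume (8) for stage $j$. As long as $u_k>\ell+2\Gamma\tau_j$, Lemma 3.3(b) gives $S\cup P\subset E_{k+1}$. All semi-axes of $E_{k+1}$ are then at least $\rho$, so the stage does not stop early. By the volume bound in (8), this cannot happen for all $K_j$ cuts. Hence there is a first recorded index $k^*$ with $u_{k^*}\le\ell+2\Gamma\tau_j$.

Since $\min_iu_i>\ell$, the index $k^*$ passes the test in step 3. So the selected index $k'$ is at most $k^*$, and
$$S\subset E_{k'},\qquad u_{k'}\le\ell+4\Gamma\tau_j.$$
For $j=0$ this is the required record.

For $j>0$ choose $y\in S$ and put $P'=y+\frac1{16}(E_{k'}^\circ-y)$. This set lies in $E_{k'}\cap D\mathbb B$ and has volume $(h/16)^d\operatorname{vol}E_{k'}$. By convexity, $f\le\ell+\Gamma\tau_j/4\le\ell+\Gamma\tau_{j-1}$ on $P'$. Thus (8) holds for stage $j-1$. $\square$

### C.2 Convergence results for ZO-Shrink

**Parameters.** Put
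$$M=KQ,\qquad J=\lceil\log_4T\rceil,\qquad\tau_j=\Delta+\frac{12M4^j\sigma}{\sqrt T},\qquad\lambda=\frac{N\log(2B)}{200d^2Q},$$
$$G=\min\Big\{\frac{e^\lambda-1}{L_1},\ \sqrt{\frac\nu{L_0}},\ \frac D4\Big\},\qquad\rho=\frac{\log(1+L_1G)}{L_1},\qquad D_0=R+2G.$$
Take $K_J=\lfloor33d^2\lambda\rfloor$, and $K_j=K$ for $j<J$. Note that $\rho\le G$ and $D_0\le D$.

Both $M$ and $d^2Q$ are $O(d^7)$. So the hypothesis on $N$ ensures
$$N\ge4MJ,\qquad\lambda\ge\log\big(4+L_1R+R\sqrt{L_0/\nu}\big)>1.$$
Using $\log(1+x)\ge x/(1+x)$, we get
$$D_0/\rho\le(2+R/G)(1+L_1G)\le e^{2\lambda}.$$
Hence $K_J>32d^2\lambda\ge16d^2\log(D_0/\rho)$, as Lemma C.1 requires.

**Iterations of stage $J$.** Here an estimate is a single oracle answer. Each new estimate enters at most one new comparison: with the running maximum in step 1 of ZO-Cut, or with $m$ in step 2. The query points of the stage depend only on the outcomes of these comparisons.

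The next $k$ query points therefore belong to a known set of at most $2^k-1$ points. Querying that whole set, one iteration supplies $k=\lfloor\log_2(B+1)\rfloor\ge\frac12\log(2B)$ consecutive estimates. So $\lfloor N/2\rfloor$ iterations supply at least $N\log(2B)/6\ge K_JQ$ estimates, which completes the stage.

**Iterations of the other stages.** In stage $j<J$, an estimate averages all calls of $\lceil2^{-j}N/(8M)\rceil$ iterations. Each stage uses at most $M$ estimates. Together these stages take at most $MJ+N/4\le N/2$ iterations.

**Accuracy.** Adversarial noise changes an estimate by at most $\Delta$. For the random part, apply Chebyshev's inequality conditionally on the past.

- In stage $J$, an answer is inaccurate with probability at most $T/(144\cdot16^J)\le1/(144T)$.
- In stage $j<J$, an estimate averages at least $2^{-j}T/(8M)$ answers. It is inaccurate with probability at most $8^{-j}/(18M)$.

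The total failure probability is at most $\frac1{144}+\frac1{18}\cdot\frac87<\frac1{10}$. It is zero if $\sigma=0$.

**Error.** Apply Lemma 3.1 at a point $s\in R\mathbb B$ attaining $f_R$. It gives a ball $S\subset D_0\mathbb B$ of radius $\rho$ on which $f\le f_R+\nu/2$. By Lemma C.1,
$$f(\hat x)-f_R\le\min\Big\{1,\frac R{h\rho}\Big\}\Big(\frac\nu2+4\Gamma\tau_0\Big).$$
We have $\tau_0\le12M\nu$. Since $\log(1+x/4)\ge\frac14\log(1+x)$, we also have $L_1\rho\ge\Lambda(N\log(2B))/(200d^2Q)$. The theorem follows with
$$C_d=49\Gamma M\cdot200d^2Q/h=O(d^{17}\log^3d).$$
If $\sigma=0$, then $\tau_0=\nu$ and the factor $M$ disappears. $\square$

## D Lower Bound (Proof of Theorem 4.1)

Let $(t,y)$ be the first two coordinates of $L_1x/20$, and put $r=L_1R/20\ge20$. To a convex $C^2$ function $\Phi$ and a number $\alpha>0$ we associate $f(x)=\alpha\Phi(t,y)$. By (6), $f$ satisfies Assumption 1.1 if
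$$\|\nabla^2\Phi\|\le\frac{200L_0}{\alpha L_1^2}+10\|\nabla\Phi\|.\tag{9}$$

### D.1 Reduction to a hidden sign

**Lemma D.1.** *Fix a method. Let $w\ge2r$ and $\alpha=\nu/(16w)$. Let $\Phi_+,\Phi_-,\bar\Phi$ be functions, possibly depending on a random parameter $\omega$ with finitely many values, such that:*

*(i) for $\chi=\pm1$, the function $\Phi_\chi$ is convex, nonnegative and $C^2$, satisfies (9), and has $\Phi_\chi(0,\chi r)\le5$;*

*(ii) $|\Phi_\chi-\bar\Phi|\le4w$ everywhere;*

*(iii) when the answers are $\alpha\bar\Phi+\sigma\xi$ with standard Gaussian $\xi$, the output satisfies $\max_\chi\Phi_\chi>r/2$ with probability at least $9/10$.*

*Then on some admissible instance the error exceeds $\nu r/(64w)$ with probability greater than $3/10$.*

*Proof.* Let $f_\chi=\alpha\Phi_\chi$ and $\bar f=\alpha\bar\Phi$, so that $|f_\chi-\bar f|\le\nu/4$. Use the oracle $f_\chi+\sigma\xi+\delta$ with $\delta=\frac\Delta\nu(\bar f-f_\chi)$. Then $|\delta|\le\Delta$, and the mean answer is within $\sigma/(4\sqrt T)$ of $\bar f$.

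By the chain rule, the Kullback–Leibler divergence between this run and the run in (iii) is at most $1/32$. By Pinsker's inequality, their total variation distance is at most $1/8$. If $\sigma=0$, the two runs coincide.

Now choose $\chi$ uniformly and independently. The output satisfies $f_\chi(\hat x)>\alpha r/2$ with probability at least $\frac9{20}-\frac18>\frac3{10}$. The same holds for some fixed $\omega$ and $\chi$. Finally, $f_R\le5\alpha\le\alpha r/4$. $\square$

We apply the lemma once for each finite term $\Lambda'$ in the minimum defining $\Lambda(N\log(2T))$. Each time $w=\max\{2r,C\Lambda'\}$ with $C\le1000$. The largest of the resulting bounds proves the theorem.

### D.2 A valley with known direction

Let $\phi(s)=\log(1+e^s)$. Then $\max\{s,0\}<\phi(s)\le e^s$ and $0\le\phi''\le\phi'\le\min\{1,e^s\}$. For $\kappa\in[0,1]$ define
$$\Psi_\chi=\phi(\chi y-w-\kappa t)+\phi(r-\chi y-\kappa t),\qquad\bar\Psi=\phi(y-w-\kappa t)+\phi(-y-w-\kappa t).$$
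These functions satisfy
$$|\Psi_\chi-\bar\Psi|\le w+r,\qquad\Psi_\chi(0,\chi r)\le2,\qquad\Psi_++\Psi_->2r-2\kappa t.\tag{10}$$

Let $U,V$ be the values of $\phi'$ at the two arguments in $\Psi_\chi$. Then $|\partial_y\Psi_\chi|=|U-V|$. The smaller argument is at most their average, which is at most $-w/4-\kappa t$. Since $U+V=|U-V|+2\min\{U,V\}$,
$$\|\nabla^2\Psi_\chi\|\le2(U+V)\le2|\partial_y\Psi_\chi|+4\phi'(-w/4-\kappa t).\tag{11}$$

**First case: the term with $L_0>0$.** Take $\kappa=0$, $\Phi_\chi=\Psi_\chi$, $\bar\Phi=\bar\Psi$ and
$$w=\max\big\{2r,\ 8\log\big(1+L_1\sqrt{\nu/L_0}\big)\big\}.$$
The last term of (11) is at most $4e^{-w/4}\le4L_0/(\nu L_1^2)$. As $\alpha\le\nu$, this gives (9). The other conditions follow from (10).

**Second case: the term with $D<\infty$.** For $\kappa\in(0,1]$ put
$$w=\max\{2r,4\log(1/\kappa)\},\qquad\psi(t)=\kappa^{-1}\phi(-w/4-\kappa t),\qquad\Phi_\chi=\Psi_\chi+\psi,\qquad\bar\Phi=\bar\Psi+\psi.\tag{12}$$
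Then $\psi(0)\le1$ and $\psi''\le|\psi'|=\phi'(-w/4-\kappa t)$. By (11),
$$\|\nabla^2\Phi_\chi\|\le2|\partial_y\Phi_\chi|+5|\psi'|,\qquad\partial_t\Phi_\chi\le-|\psi'|.\tag{13}$$
So (9) holds even with $L_0=0$.

Take $\kappa=1/(1+L_1D)$. Every permitted output has $\kappa t\le1$, and (10) gives the remaining conditions.

### D.3 A valley with hidden direction

It remains to treat the term $N\log(2T)$.

**Parameters.** Put
$$n=N+1,\qquad w=\max\{2r,\,1000N\log(2T)\},\qquad q=\lceil340wT\rceil,\qquad\mu=3(n+2)2^ne^{-w/8}.$$
Then $w\ge n+3$, $q\ge2w$, and
$$8\mu q^n\le1.\tag{14}$$
To check (14), note that $8\mu q^n\le(144q)^{2N}e^{-w/8}$. So it suffices that $w\ge16N\log(5\cdot10^4wT)$. At $w=1000N\log(2T)\le2000T^2$, the right side is at most $N(295+48\log T)$, and the inequality holds. It persists for larger $w$ by monotonicity.

**Construction.** Let $\omega_1,\dots,\omega_n$ be independent and uniform on $\{0,\dots,q-1\}$. For $0\le j\le n$ put
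$$a_j=\sum_{i\le j}\omega_iq^{-i},\qquad b_j=a_j+q^{-j}.$$
The intervals $[a_j,b_j]$ are nested, starting from $[0,1]$. Define the *walls* and the *ramps*
$$\ell_j^\uparrow=y-b_jt-w-j,\qquad\ell_j^\downarrow=a_jt-y-w-j,\qquad\ell_+=a_nt-y+r,\qquad\ell_-=y-b_nt+r.$$
For $m\le n$ and $\bullet\in\{\uparrow,\downarrow\}$, let
$$g_m^\bullet=\max\Big\{0,\ \max_{0\le j\le m}2^{n-j}\ell_j^\bullet\Big\},\qquad g_m=g_m^\uparrow+g_m^\downarrow,$$
$$g_+=g_n^\uparrow+\max\{g_n^\downarrow,\ell_+\},\qquad g_-=\max\{g_n^\uparrow,\ell_-\}+g_n^\downarrow.$$

Let $Z\in\mathbb R^2$ have independent standard logistic coordinates. Its density $k$ satisfies $\|\nabla k\|\le\sqrt2\,k$. Also $\mathbb P(|Z_i|>s)\le2e^{-s}$, and $\mathbb Ee^{sZ_i}\le\pi/2$ for $|s|\le\frac12$. For every wall or ramp $\ell$ and every $v=(t,y)$, it follows that
$$\mathbb P\big(\ell(v+Z)>0\big)\le3e^{\ell(v)/2},\qquad\mathbb E\max\{\ell(v+Z),0\}\le3e^{\ell(v)/2}.\tag{15}$$

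In this subsection put $\psi(t)=4\mu\big(e^{-t/4}+q^ne^{-tq^{-n}/4}\big)$, and define
$$\Phi_\chi(v)=\mathbb E\,g_\chi(v+Z)+\psi(t),\qquad\Phi^{(m)}(v)=\mathbb E\,g_m(v+Z)+\psi(t).$$
These functions are convex, nonnegative and $C^2$. The function $\Phi^{(m)}$ depends only on $\omega_1,\dots,\omega_m$.

**Step 1: smoothness.** Write $g_\chi=g^\uparrow+g^\downarrow$ for its two summands, and put
$$U=\mathbb E\,\partial_yg^\uparrow(v+Z)\ge0,\qquad V=-\mathbb E\,\partial_yg^\downarrow(v+Z)\ge0.$$
Almost everywhere, $\|\nabla g^\bullet\|\le\sqrt2\,|\partial_yg^\bullet|$. Moving one derivative onto the density $k$ gives
$$\|\nabla^2\Phi_\chi\|\le2(U+V)+\psi''\le2|\partial_y\Phi_\chi|+4\min\{U,V\}+\tfrac14|\psi'|.\tag{16}$$

Let $\ell^\uparrow$ be the largest at $v$ among the walls and ramps occurring in $g^\uparrow$, and define $\ell^\downarrow$ likewise. By (15),
$$U\le3(n+2)2^ne^{\ell^\uparrow(v)/2},\qquad V\le3(n+2)2^ne^{\ell^\downarrow(v)/2}.$$
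At most one of $\ell^\uparrow,\ell^\downarrow$ is a ramp, and $b_i-a_j\in[q^{-n},1]$ for all $i,j$. Hence
$$\ell^\uparrow(v)+\ell^\downarrow(v)\le-w/2+\max\{-t,-q^{-n}t\}.$$
It follows that
$$\min\{U,V\}\le\sqrt{UV}\le\mu\big(e^{-t/4}+e^{-tq^{-n}/4}\big)=|\psi'|.$$

Every wall and ramp is nonincreasing in the direction $(1,a_n)$. So the derivative of $\Phi_\chi$ along this vector is at most $-|\psi'|$, which gives $|\psi'|\le\sqrt2\|\nabla\Phi_\chi\|$. Now (16) yields $\|\nabla^2\Phi_\chi\|\le10\|\nabla\Phi_\chi\|$. This is (9) for every $L_0\ge0$.

**Step 2: the reference point.** At $(0,\chi r)$, the ramp $\ell_\chi$ vanishes and all walls are at most $-w/2$. By (14) and (15),
$$\Phi_\chi(0,\chi r)\le3+2\mu+\psi(0)\le5.$$
This completes condition (i).

**Step 3: later digits matter only in a thin cone.** For $1\le m\le n$ put
$$\mathcal C_m=\{t\ge q^m,\ |y-a_mt|\le2wq^{-m}t\},\qquad\mathcal C_m^+=\{t>0,\ |y-a_mt|\le8wq^{-m}t\}.$$
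We claim that $g_n=g_m$ outside $\mathcal C_m$.

Suppose that $g_n^\uparrow>g_m^\uparrow$ at some point. Then $g_j^\uparrow>g_{j-1}^\uparrow$ for some $j>m$, so $\ell_j^\uparrow>\max\{0,2\ell_{j-1}^\uparrow\}$. Equivalently,
$$0<\ell_j^\uparrow<2(\ell_j^\uparrow-\ell_{j-1}^\uparrow)=2\big((b_{j-1}-b_j)t-1\big).$$
Since $0\le b_{j-1}-b_j\le q^{-m}$, we get $t>q^m$ and $\ell_j^\uparrow<2q^{-m}t$. Therefore
$$|y-a_mt|\le\ell_j^\uparrow+(b_j-a_m)t+w+j\le(3+w+n)q^{-m}t\le2wq^{-m}t.$$
The lower walls are handled in the same way, with $a_j-a_{j-1}$ and $a_j-a_m$ in place of $b_{j-1}-b_j$ and $b_j-a_m$. This proves the claim.

Next, $\mathcal C_m+[-w,w]^2\subset\mathcal C_m^+$. Indeed, let $(t',y')$ be within $w$ of $(t,y)\in\mathcal C_m$ in each coordinate. Then $t'\ge t/2$ because $q\ge2w$, and
$$|y'-a_mt'|\le2wq^{-m}t+2w\le8wq^{-m}t'.$$

So for $v\notin\mathcal C_m^+$, the function $g_n-g_m$ vanishes on $v+[-w,w]^2$. It is $2^{n+3}$-Lipschitz in the maximum norm. Hence
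$$0\le\Phi^{(n)}(v)-\Phi^{(m)}(v)\le2^{n+3}\,\mathbb E\max\{\|Z\|_\infty-w,0\}\le2^{n+5}e^{-w}\le w.\tag{17}$$

**Step 4: the common function.** Let $m(v)$ be the least $m\in\{1,\dots,n\}$ with $v\notin\mathcal C_m^+$, or $n$ if there is none. Put $\bar\Phi(v)=\Phi^{(m(v))}(v)$.

Each ramp exceeds the corresponding wall with index $n$ by exactly $w+n+r$. So $0\le\Phi_\chi-\Phi^{(n)}\le3w$ everywhere. Together with (17), this gives condition (ii).

**Step 5: one digit per iteration.** Fix the Gaussian noise and the internal randomness of the method. Regard the output as a single query in iteration $n=N+1$.

Consider an auxiliary run in which a query $v$ of iteration $m$ is answered using $\Phi^{(\min\{m(v),m\})}(v)$ in place of $\bar\Phi(v)$. In this run, the queries of iteration $m$ depend only on $\omega_1,\dots,\omega_{m-1}$. Given these digits, a fixed point lies in $\mathcal C_m^+$ for at most $16w+1$ values of $\omega_m$.

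So with probability at least $1-17w(T+1)/q\ge9/10$, no query of any iteration $m$ lies in $\mathcal C_m^+$. On this event the auxiliary run coincides with the run on $\bar\Phi$, and the output is outside $\mathcal C_n^+$.

Finally, $\Phi_\chi\ge\ell_\chi$ because $\mathbb EZ=0$. If $\max_\chi\Phi_\chi(t,y)\le r/2$, then
$$a_nt+r/2\le y\le b_nt-r/2,$$
which forces $(t,y)\in\mathcal C_n^+$. This proves condition (iii), and with it Theorem 4.1. $\square$

## E Linear Convergence and Two-Point Feedback (Proofs of Theorems 5.1 and 5.2)

### E.1 Proof of Theorem 5.1

Take $J=0$, use one call per estimate, and put
$$\tau_0=\Delta+\sigma\sqrt{10T},\qquad\rho=R\exp\Big(\frac T{34p\,d^2Q}\Big),\qquad D_0=bR(\rho/R)^p,\qquad K_0=\lfloor T/Q\rfloor.$$
Then $\log(D_0/\rho)\le T/(17d^2Q)$ and $T/Q>17$. Hence $K_0>16d^2\log(D_0/\rho)$.

By Chebyshev's inequality, all estimates are $\tau_0$-accurate with probability at least $9/10$. Lemma C.1 with $\ell=f_R$ bounds the error by $4\Gamma\tau_0R/(h\rho)=1120d^5\tau_0R/\rho$. $\square$

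### E.2 Proof of Theorem 5.2

**Upper bound.** Take $D=2RT^{1/4}$. The difference $\tilde f(x,\xi)-\tilde f(0,\xi)$ is an oracle of the form (2) for $f-f(0)-\delta(0)$. On $D\mathbb B$ its variance is at most
$$\|x\|^2\int_0^1\mathbb E\|\nabla f(sx,\xi)\|^2\,ds\le\tilde\sigma^2D^2.$$
Apply Theorem 3.4 with $B=1$ and $\sigma=\tilde\sigma D$. For large $T$ its hypothesis on $N$ holds, $\nu\le2\Delta$, and $\Lambda(T\log2)\ge\frac14\log T$.

**Lower bound.** Use the functions (12) with $\kappa=1/(4\sqrt T)$, and put $\alpha=\Delta/(2w)$. Let $z$ be the third coordinate of $L_1x/20$, and let $\xi$ be Bernoulli with mean $\kappa^2$. Define
$$f_\chi(x,\xi)=\alpha\big(\Phi_\chi(t,y)+\xi\kappa^{-1}\phi(t+\chi z)\big),\qquad\delta=\alpha(\bar\Phi-\Phi_\chi).$$
By (10), $|\delta|\le\Delta$. Since $\|\nabla\Phi_\chi\|^2\le10$, we have $\mathbb E\|\nabla f_\chi(x,\xi)\|^2\le24(\alpha L_1/20)^2$. This is at most $\tilde\sigma^2$ for large $T$.

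The objective is $\alpha\Theta_\chi$, where $\Theta_\chi=\Phi_\chi+\kappa\phi(t+\chi z)$. Note that $|\partial_z\Theta_\chi|=\kappa\phi'(t+\chi z)$. By (13), $|\psi'|\le|\partial_t\Theta_\chi|+|\partial_z\Theta_\chi|$, and so
$$\|\nabla^2\Theta_\chi\|\le2|\partial_y\Theta_\chi|+5|\partial_t\Theta_\chi|+7|\partial_z\Theta_\chi|\le10\|\nabla\Theta_\chi\|.$$
By (6), Assumption 1.1 holds with $L_0=0$.

By (10), $\Theta_\chi(0,\chi r,0)\le5$, and $\Theta_++\Theta_->2r$ at every point. With probability at least $15/16$, all $T$ samples equal $0$. The oracle then returns $\alpha\bar\Phi$, which does not depend on $\chi$.

So for one of the two signs, with probability at least $15/32$, the error exceeds $\alpha(r-5)\ge\Delta r/(4w)$. For large $T$ we have $w=2\log(16T)$, which gives the claim. $\square$

## F Additional Clarification

We verify that gradient oracles admit no analogue of (4). Let $L_1R\ge400$, and consider an oracle that returns only gradients, with bias at most $\zeta$ and variance at most $\sigma^2$. Put $\nu'=\zeta+\sigma/\sqrt T>0$.

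In the notation of Appendix D, let $f_\chi=(5\nu'/L_1)\,\phi(r-\chi y)$. This function satisfies Assumption 1.1 with $L_0=0$, and $\|\nabla f_\chi\|\le\nu'/4$. Use the bias $-(\zeta/\nu')\nabla f_\chi$ and Gaussian noise in the second coordinate. As in Lemma D.1, the run is within total variation distance $1/8$ of a run on pure noise.

At every point $\max_\chi f_\chi>\nu'R/4$, while $f_R\le\nu'R/8$ for both signs. So for one of the two signs, any method has error greater than $(\zeta+\sigma/\sqrt T)R/8$ with probability at least $3/8$.
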